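# Homotopy from a Coarse Approximation to the Entire Pareto Set: Smoothed Polynomial Complexity for a Fixed Number of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homotopy methods trace the manifold of Pareto candidates locally and may miss parts of the Pareto set. This paper shows that, after a small random perturbation, a coarse global approximation suffices to make them complete. We consider nonconvex problems with a fixed number $k$ of objectives, $C^{k+2}$ data, and a compact feasible set whose equality and inequality constraints satisfy a uniform linear independence condition. One random term $c^Tx+t|x|^2$ is added to all objectives. With high probability, every feasible set of points approximating the optimal objective values to inverse polynomial accuracy yields polynomially many local charts per point, and these charts contain every efficient point of the perturbed problem exactly. The bounds are polynomial in the dimensions, the regularity constant of the data, and the reciprocals of the noise level and the failure probability. For classes of such problems which have polynomial data and are closed under the perturbation, we deduce a characterization: one can optimize over the Pareto set to $b$ binary digits in smoothed time polynomial in $b$ and the input size if and only if the class has a randomized fully polynomial approximation scheme. This applies, for example, to nonconvex problems of bounded treewidth.

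**Key Words.** Multiobjective optimization, homotopy methods, global optimality, smoothed analysis, quantitative Sard theorem.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^k$ collect $k\ge2$ competing objectives, let $h:\mathbb R^n\to\mathbb R^m$ collect the constraints, and let $\mathbb B$ be the closed unit ball. We study the problem

$$\text{(MOP)}\quad \min_{x\in R}f(x),\qquad R:=\{x\in\mathbb B\mid h_l(x)=0\ (l\in I_0),\ h_l(x)\le0\ (l\notin I_0)\},$$

with $R\neq\emptyset$. No convexity is assumed. Inequalities between vectors are meant componentwise, and $\mathbf 1=(1,\dots,1)^T$.

**Definition 1.1.** A point $x\in R$ is efficient if no $x'\in R$ satisfies $f(x')\le f(x)$ and $f(x')\ne f(x)$. The efficient points form the Pareto set. A point $x\in R$ is $\epsilon$-efficient if no $x'\in R$ satisfies $f(x')<f(x)-\epsilon\mathbf 1$.

**Definition 1.2.** A set $A\subset R$ is an $\epsilon$-cover if, for every $x\in R$, some $a\in A$ satisfies $f(a)\le f(x)+\epsilon\mathbf 1$.

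Efficiency is always global in this paper. By compactness, the Pareto set is a $0$-cover. Covers are the additive version of the approximate Pareto sets of Ref. 1. They are defined by objective values alone and may lie far from large parts of the Pareto set.

Hillermeier (Ref. 2) showed that the Kuhn–Tucker points, taken together with their multipliers and weights, form a $(k-1)$-dimensional manifold wherever a rank condition holds. His homotopy method evaluates charts over the tangent spaces of this manifold. It therefore reaches efficient points which are saddle points of weighted sums, and it passes through the transitions between minima and saddle points. His first example also shows what remains open: several starting points may be needed, and the rank condition may fail. How can one know that the starting points suffice, and how small must the steps be?

A common remedy is to start the homotopy from the output of a coarse global search (Ref. 3). The guarantees known to us do not establish the completeness of this procedure. They concern strongly convex problems (Ref. 4), the certified tracing of a given curve (Ref. 5), or tessellations of the variable space, whose size is exponential in $n$ (Ref. 6). Genericity theorems (Refs. 7–9) give no quantitative bounds.

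The closest results belong to the smoothed analysis (Ref. 10) of discrete problems. Beier and Vöcking (Ref. 11) characterized the binary linear problems of polynomial smoothed complexity by pseudopolynomial solvability. Ackermann et al. (Ref. 12) applied such ideas to the generation of bicriteria Pareto sets. For a fixed number of perturbed linear objectives, the expected number of efficient binary vectors is polynomial (Refs. 13–15). In these settings, distinct solutions are well separated. In (MOP), there is a continuum of solutions, and the manifold carrying them can be nearly singular.

We use the following model. Let $\omega=(c,t)$ be uniformly distributed in $[0,\sigma]^n\times[0,\sigma]$, with $0<\sigma\le1$, and put

$$f^\omega:=f+p_\omega\mathbf 1,\qquad p_\omega(x):=c^Tx+t\,x^Tx. \tag{1}$$

Let $P(\omega)$ be the Pareto set of $f^\omega$ on $R$. For fixed $k$, and under assumptions (A1)–(A2) below, we prove two main results.

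(a) With high probability, the homotopy method started from *any* cover of inverse polynomial accuracy produces polynomially many charts per starting point, which together contain all of $P(\omega)$ (Theorem 3.1).

(b) For classes with polynomial data which are closed under (1), optimization over $P(\omega)$ in smoothed time polynomial in $\log(1/\epsilon)$ is equivalent to the randomized computation of $\epsilon$-covers in time polynomial in $1/\epsilon$ (Theorem 3.2).

Thus, the global work has to be done only once and at low accuracy. The exponents in our bounds are large and are not meant as practical stepsize rules. The algorithms may fail with a prescribed small probability, and they do not certify their success.

Section 2 shows that the efficient points are close to every sufficiently accurate cover and satisfy the rank condition with an inverse polynomial margin. Section 3 gives the algorithm and proves (a) and (b). Section 4 treats two problem classes and shows why the perturbation is needed.

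## 2. Pareto Candidates of the Perturbed Problem

**2.1. Assumptions and Notation.** Norms are Euclidean or the induced operator norms. For a matrix $W$, let $\nu(W):=\min_{|y|=1}|W^Ty|$. For $\tau>0$, the inequality $\nu(W)\ge\tau$ means that every equation $Wu=y$ has a solution with $|u|\le|y|/\tau$. Let $\operatorname{viol}(x)\geq 0$ be the largest violation of a constraint $h_l$ at $x$. We assume the following for some $L\ge1$.

(A1) The maps $f,h$ are $C^{k+2}$ near $\mathbb B$. On $\mathbb B$, the values of $f$ and the derivatives of $f,h$ of orders $1,\dots,k+2$ have norm at most $L$.

(A2) If $x\in\mathbb B$ and $\operatorname{viol}(x)\le1/L$, then $|x|\le1/2$ and $\nu(h_I'(x))\ge1/L$, where $I=\{l:|h_l(x)|\le1/L\}$.

The bound in (A2) passes to subsets of $I$. Boxes and binary variables are admissible after scaling. A consequence of (A1)–(A2) is

$$\operatorname{dist}(x,R)\le2Lm\operatorname{viol}(x),\qquad\text{if }x\in\mathbb B,\ \operatorname{viol}(x)\le1/(4L^3m). \tag{2}$$

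Indeed, the Newton iteration for $h_I$ with the fixed pseudoinverse $h_I'(x)^+$ contracts by the factor $1/2$ within distance $1/(2L^2)$ of $x$. Within the distance stated in (2), it reaches a point where the violated components of $h_I$ vanish and the others are unchanged. The constraints outside $I$ remain negative.

Let $\eta\in(0,1)$ be the admitted failure probability, and put

$$Q:=\lceil C_0(n+m)L/(\sigma\eta)\rceil. \tag{3}$$

All constants $C,C_i$, and all implied constants, depend only on $k$. The constant $C_0$ is taken sufficiently large. From now on, efficiency and covers refer to $f^\omega$.

Let $\Delta:=\{\alpha\in\mathbb R^k\mid\alpha\ge0,\ \sum_i\alpha_i=1\}$. For an index set $I$ and $z=(x,\lambda,\alpha)\in\mathbb R^n\times\mathbb R^I\times\mathbb R^k$, the system of Ref. 2 is

$$F_I(z):=\begin{bmatrix}\sum_i\alpha_i\nabla f_i^\omega(x)+h_I'(x)^T\lambda\\ h_I(x)\\ \sum_i\alpha_i-1\end{bmatrix}=0. \tag{4}$$

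By the Kuhn–Tucker theorem, every efficient $x$ with active set $I$ extends to a solution of (4) with $\alpha\in\Delta$. We call such a solution a Kuhn–Tucker triple of $x$. When $\sum_i\alpha_i=1$, the first block of (4) equals $g(z)+c$, where

$$g(z):=\sum_i\alpha_i\nabla f_i(x)+2tx+h_I'(x)^T\lambda.$$

By (A2), solutions with $x\in R$ and $\alpha\in\Delta$ satisfy $|\lambda|\le L(L+\sqrt n+2)\le Q^2/4$. By (A1),

$$\|F_I^{(s)}\|,\ \|g^{(s)}\|\le Q^3\quad(1\le s\le k+1),\qquad\text{for }|x|\le1,\ |\lambda|\le Q^2,\ |\alpha|\le2. \tag{5}$$

**2.2. Localization of the Efficient Points.** The solution set of (4) may have exponentially many components, so a union bound over all of them is useless. We show that the leading digits of $\omega$ confine the efficient points to polynomially many small sets. The remaining digits then supply the randomness needed within each set.

An $\epsilon$-minimizer of a function on $R$ is a point whose value exceeds the minimum by at most $\epsilon$. The first lemma is a continuous counterpart of the winner-gap estimates in Refs. 11 and 13.

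**Lemma 2.1.** Let $\phi$ be continuous on $R$, let $c$ be uniform in $[0,\sigma]^n$, and let $j\ge1$. Except with probability at most

$$\big(32j^4n^2\epsilon/(\sigma\rho^2)\big)^j,$$

the $\epsilon$-minimizers of $\phi(x)+c^Tx$ lie within distance $\rho$ of an affine subspace of dimension less than $j$.

**Proof.** Suppose that there is no such subspace. Fix an $\epsilon$-minimizer $x_0$, and choose $\epsilon$-minimizers $x_1,\dots,x_j$ maximizing the volume spanned by the columns of $D=(x_1-x_0|\cdots|x_j-x_0)$. By maximality, each column has distance greater than $\rho$ from the span of the others. Hence, $|Dw|\ge\rho|w|/\sqrt j$ for all $w$.

Choose a set $I$ of $j$ rows maximizing $|\det D_I|$. By Cramer's rule, every row of $D$ is a combination of these rows with coefficients in $[-1,1]$. Therefore, $|D_Iw|\ge\rho|w|/(j\sqrt n)$. The simplex $\operatorname{conv}\{0,e_1,\dots,e_j\}$ contains a ball of radius $1/(2j)$. Thus, the projection to $\mathbb R^I$ of the convex hull of the $\epsilon$-minimizers contains a ball of radius

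$$\rho':=\rho/(2j^2\sqrt n).$$

Now fix $I$ and the coordinates of $c$ outside $I$. Let $V(a)$ be the minimum value when $c_I=a$. Call $a$ exceptional if such a ball exists, and choose its center $v_a$. Every $\epsilon$-minimizer $x$ for $a$ satisfies $V(a')\le V(a)+\epsilon+(a'-a)^Tx_I$. Taking convex combinations gives

$$V(a')\le V(a)+\epsilon+(a'-a)^Tv_a-\rho'|a'-a|.$$

If $a'$ is also exceptional, add the inequality with $a,a'$ exchanged. It follows that

$$|v_a-v_{a'}|\le\rho'\quad\Longrightarrow\quad|a-a'|\le2\epsilon/\rho'.$$

All the balls lie in the unit ball, so a maximal $\rho'$-separated family of centers has at most $(2/\rho')^j$ members. The exceptional vectors are therefore covered by that many balls of radius $2\epsilon/\rho'$. Their probability is at most $(8\epsilon/(\sigma\rho'^2))^j$. Sum over the at most $n^j$ sets $I$. □

Call $q\ge Q$ admissible if $\sigma q^{100}$ is an integer. Every interval $[s,2s]$ with $s\ge Q$ contains an admissible number. Given such a $q$, divide $[0,\sigma]^{n+1}$ into cubes $K$ of side $q^{-100}$. For $\omega,\omega'$ in the same cube,

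$$|\nabla p_\omega-\nabla p_{\omega'}|\le q^{-99}\quad\text{on }\mathbb B. \tag{6}$$

Put

$$Y:=[-q,q]^k\cap q^{-251}\mathbb Z^k,\qquad \phi_{y,\omega}(x):=\max_i\,(f_i(x)-y_i)+p_\omega(x).$$

Then $|Y|\le q^{253k}$. Every $q^{-251}$-efficient point $x$ is a $q^{-250}$-minimizer of $\phi_{y,\omega}$ for some $y\in Y$. To see this, round $f^\omega(x)$ upward to $y\in Y$. Then $\phi_{y,\omega}(x)\le0$, whereas $\phi_{y,\omega}\ge-2q^{-251}$ on $R$.

**Lemma 2.2.** Let $q$ be admissible, $j=90k$, and $C_1=18000k$. There are an event $\Omega_q$ of probability at least $1-2/q$ and, for each cube $K$, a family $\mathcal T_K$ of at most $q^{C_1}$ subsets of $R$ of diameter at most $q^{-80}$, such that every $\omega\in\Omega_q\cap K$ has these properties:

(a) $\operatorname{dist}(\omega,\partial K)\ge q^{-102}$.

(b) For $y\in Y$ and $a\in\{46,\,69,\,80.5,\,120\}$, the $q^{-2a-6}$-minimizers of $\phi_{y,\omega}$ can be split into at most $(3q^a)^j$ sets of diameter at most $4q^{-a}$.

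(c) Every $q^{-251}$-efficient point lies in a member of $\mathcal T_K$.

**Proof.** Property (a) fails with probability at most $2(n+1)q^{-2}\le1/q$. A subset of $\mathbb B$ within distance $\rho\le1$ of an affine subspace of dimension less than $j$ splits into at most $(3/\rho)^j$ sets of diameter at most $4\rho$. Apply Lemma 2.1 conditionally on $t$, with $\rho=q^{-a}$ and $\epsilon/\rho^2=q^{-6}$. Property (b) then fails with probability at most $4|Y|q^{-3j}\le1/q$. Let $\Omega_q$ be a Borel set of probability at least $1-2/q$ on which (a) and (b) hold.

Fix $K$ and $y$. Let $T_y$ consist of the points which are $q^{-250}$-minimizers of $\phi_{y,\omega}$ for at least one $\omega\in\Omega_q\cap K$. Consider a nonempty $T\subset T_y$ of diameter at most $4q^{-a}$, where $a\in\{0,46,69\}$. Fix $x_0\in T$ with an associated parameter $\omega_0$. For $x\in T$ with associated parameter $\omega$, (6) gives

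$$\phi_{y,\omega_0}(x)-\phi_{y,\omega_0}(x_0)\le\phi_{y,\omega}(x)-\phi_{y,\omega}(x_0)+4q^{-99-a}\le q^{-250}+4q^{-99-a}.$$

So all points of $T$ are $q^{-98-a}$-minimizers of the single function $\phi_{y,\omega_0}$. By (b), with $a'=(a+92)/2$, the set $T$ splits into at most $(3q^{a'})^j$ sets of diameter at most $4q^{-a'}$.

Start with $T=T_y$ and $a=0$, and apply this step three times. The exponents are $46,69,80.5$. We obtain at most $q^{196j}$ sets of diameter at most $q^{-80}$. Collecting them for all $y\in Y$ gives $\mathcal T_K$ and proves (c). □

The next observation converts estimates on slices into probabilities. The events to which we apply it are projections of Borel sets and hence are measurable. Let $\kappa_p$ be the volume of the unit ball of $\mathbb R^p$.

**Lemma 2.3.** Let $K$ be a cube, let $S$ be a $p$-dimensional subspace, and let $E\subset K$ be measurable with $\operatorname{dist}(E,\partial K)\ge s$. If every translate of $S$ meets $E$ in $p$-dimensional measure at most $v$, then

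$$\operatorname{vol}E/\operatorname{vol}K\le v/(\kappa_ps^p).$$

**Proof.** A translate which meets $E$ meets $K$ in measure at least $\kappa_ps^p$. Apply Fubini's theorem. □

**2.3. Covers in the Variable Space.** We can now turn approximation of the objective values into approximation of the efficient points themselves.

**Theorem 2.1.** There is a constant $C_2\ge1$ such that, with probability at least $1-6/Q$, the following holds for all $0<\rho\le1/Q$. Every $\rho^{C_2}$-efficient point lies within distance $\rho$ of every $\rho^{C_2}$-cover, and in particular within distance $\rho$ of $P(\omega)$.

**Proof.** Let $q$ be admissible, $d=q^{-80}$, and $\epsilon=q^{-C_1-263}$. Fix $K$, a set $T\in\mathcal T_K$, and $x_0\in T$. Define

$$M(\omega):=\max_{\substack{x\in R\\|x-x_0|\le d}}\ \min_{\substack{x'\in R\\|x'-x_0|\ge2d}}\ \max_i\,\big(f_i^\omega(x')-f_i^\omega(x)\big),$$

where an empty minimum is $+\infty$. Adding $\theta(-2x_0,1)$ to $\omega$, with $\theta\geq0$, adds $\theta|x-x_0|^2$ and a constant to each objective. This increases $M$ by at least $3d^2\theta$. Hence, $\{|M|\le\epsilon\}$ meets each line in that direction in length at most $2\epsilon/d^2$.

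By Lemma 2.3, the part of this set in $\Omega_q\cap K$ has relative volume at most $\epsilon q^{262}$. After summing over $T$, we see that, with probability at least $1-3/q$, we have $\omega\in\Omega_q$ and $|M(\omega)|>\epsilon$ for all $T\in\mathcal T_K$, where $K$ is the cube containing $\omega$.

On this event, let $x^*$ be $\epsilon$-efficient and choose $T\ni x^*$. Then $M(\omega)\ge-\epsilon$, and so $M(\omega)>\epsilon$. Thus, there is an $x\in R$ such that every feasible $x'$ with $f^\omega(x')\le f^\omega(x)+\epsilon\mathbf 1$ lies within $2d$ of $x_0$. Every $\epsilon$-cover contains such an $x'$, and $|x'-x^*|\le3d$.

Finally, use admissible numbers $q_s\in[2^sQ,2^{s+1}Q]$, $s=0,1,\dots$. The failure probabilities sum to at most $6/Q$. For $\rho\le1/Q$, some $q_s$ lies in $[1/(2\rho),2/\rho]$. It satisfies $3q_s^{-80}\le\rho$ and $q_s^{-C_1-263}\ge\rho^{C_2}$, with $C_2=2(C_1+263)$. □

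**2.4. Active Constraints.** A point near an efficient point reveals which constraints are nearly active. The next lemma leaves only polynomially many possibilities for the true active set. Put

$$\delta:=(2Q)^{-160}.$$

**Lemma 2.4.** There is an integer $J=J(k)$ such that, with probability at least $1-3/Q$, every efficient point $x$ has fewer than $J$ indices $l$ with $-\delta\le h_l(x)<0$.

**Proof.** Take an admissible $q\in[Q,2Q]$. Fix $K$, a set $T\in\mathcal T_K$ with a point $x_0$, a vector $y\in Y$, and a set $I$ of $J$ indices. Call $(\omega,x)$ a bad pair if

- $\omega\in\Omega_q\cap K$ and $x\in T\cap P(\omega)$;
- $x$ is a $q^{-250}$-minimizer of $\phi_{y,\omega}$;
- $-\delta\le h_l(x)<0$ for all $l\in I$.

If a bad pair exists, (A2) applies to $I$ at $x_0$. The range $S$ of $h_I'(x_0)^T$ then has dimension $J$.

Consider bad pairs $(\omega,x)$ and $(\omega',x')$ whose parameters lie in one translate of $S\times\{0\}$. Write $c-c'=h_I'(x_0)^T\beta$, so that $|\beta|\le q^{-99}$. Taylor's formula gives

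$$|h_I'(x_0)(x-x')|\le\sqrt J\,\delta+Lq^{-160}\le q^{-159}.$$

Therefore, $|(c-c')^T(x-x')|\le q^{-258}$, and

$$\phi_{y,\omega'}(x)-\phi_{y,\omega'}(x')\le q^{-250}+q^{-258}.$$

All points $x$ arising from this translate are thus $q^{-246}$-minimizers of one function $\phi_{y,\omega'}$. By Lemma 2.2(b), they split into at most $(3q^{120})^{90k}$ sets of diameter at most $4q^{-120}$. Split $\Delta$ into at most $q^{121k}$ sets of diameter at most $q^{-120}$. Choose a Kuhn–Tucker triple for each bad pair, and classify the pairs by the sets containing $x$ and $\alpha$.

Take two pairs in the same class, and extend $\lambda,\lambda',\beta$ by zeros to $\mathbb R^m$. Subtracting the Kuhn–Tucker equations and using (5), we get

$$|c-c'+h'(x')^T(\lambda-\lambda')|\le5q^{-117}.$$

Since $|c-c'-h'(x')^T\beta|\le Lq^{-80}|\beta|$, it follows that

$$|h'(x')^T(\beta+\lambda-\lambda')|\le6q^{-117}.$$

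Every index in the support of $\beta,\lambda$, or $\lambda'$ satisfies $|h_l(x')|\le1/L$. Moreover, $\lambda$ and $\lambda'$ vanish on $I$, because those constraints are inactive. Hence, (A2) gives $|\beta|\le6Lq^{-117}$ and $|c-c'|\le q^{-115}$.

Each class therefore confines $\omega$ to a ball of radius $q^{-115}$ in the translate. Apply Lemma 2.3 with $s=q^{-102}$, and sum over the classes, over $T$ and $y$, and over the at most $q^J$ sets $I$. The result is at most $q^{C-12J}$, where $C$ does not depend on $J$. Choose $J$ so that this is at most $1/q$, and add the probability of the complement of $\Omega_q$. □

For $a\in\mathbb B$, let $\mathcal I(a)$ be the family of sets obtained from $\{l:|h_l(a)|\le\delta/2\}$ by deleting fewer than $J$ elements. It has at most $Q^J$ members. On the event of Lemma 2.4,

$$x\in P(\omega),\quad|x-a|\le\delta/(2L)\quad\Longrightarrow\quad\text{the active set of $x$ belongs to }\mathcal I(a). \tag{7}$$

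**2.5. Quantitative Rank Condition.** We use Yomdin's quantitative Sard theorem (Ref. 16) in the following form. Let $\gamma$ map the unit ball of $\mathbb R^{p+k-1}$ to $\mathbb R^p$, with continuous derivatives of orders $1,\dots,k+1$ bounded by $1$. For $0<\tau\le1$, the set $\{\gamma(\xi):\nu(\gamma'(\xi))\le\tau\}$ can be covered by $c_{p,k}\tau^{-(p-1)-k/(k+1)}$ balls of radius $\tau$. In particular,

$$\operatorname{vol}_p\{\gamma(\xi):\nu(\gamma'(\xi))\le\tau\}\le c'_{p,k}\,\tau^{1/(k+1)}. \tag{8}$$

The constants depend on $p$, so we must apply (8) in a dimension independent of $n$.

**Theorem 2.2.** There is a constant $C_3$ such that, with probability at least $1-6/Q$, every Kuhn–Tucker triple $z$ of every efficient point, with active set $I$, satisfies

$$\nu(F_I'(z))\ge Q^{-C_3}.$$

**Proof.** Take an admissible $q\in[Q^3,2Q^3]$ and fix a cube $K$. Choose a point $a_T$ in each $T\in\mathcal T_K$. Split $\Delta$ into at most $q^{81k}$ sets $\Delta'$ of diameter at most $q^{-80}$. A cell is a triple $(T,\Delta',I)$ with $I\in\mathcal I(a_T)$. There are at most $q^{J'}$ cells, where $J':=C_1+81k+J$. If $\omega\in\Omega_q\cap K$ and the event of Lemma 2.4 occurs, then, by (7), each triple in the theorem belongs to a cell.

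Fix a cell. Let $Z$ consist of all zeros of $F_I$ with $x\in T$ and $\alpha\in\Delta'$, for arbitrary $\omega\in K$. If $Z\neq\emptyset$, fix $z_0=(x_0,\lambda_0,\alpha_0)\in Z$. For $z\in Z$, (5) and (6) give $|h_I'(x_0)^T(\lambda-\lambda_0)|\le3q^{-77}$. Thus, $|z-z_0|\le q^{-75}$.

By the implicit function theorem, the part of $\{h_I=0\}$ within $q^{-3}$ of $x_0$ lies in a graph over the ball of radius $q^{-3}$ in its tangent space. The graph parametrization has first derivative at most $2$, second derivative at most $8L^2$, and derivatives up to order $k+1$ bounded by $q^{O(1)}$. These bounds follow by differentiating $h_I=0$ and do not involve the dimension. Together with orthonormal coordinates for $\lambda-\lambda_0$ and $\alpha-\alpha_0\in\mathbf 1^\perp$, we obtain a local parametrization $\pi(u)$, $u\in\mathbb R^{n+k-1}$, of $\{h_I=0,\ \sum_i\alpha_i=1\}$.

Fix $t$ and put $G:=g\circ\pi$. Then

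$$F_I\circ\pi=(G+c,0,0),\qquad\|G'\|\le2q^3,\qquad\|G''\|\le q^6.$$

The derivatives of $G$ up to order $k+1$ are bounded by $q^{O(1)}$, and $Z\subset\pi(\{|u|\le q^{-75}\})$. Let $E$ be the set of vectors $c$ such that $(c,t)\in\Omega_q\cap K$ and

$$G(u)=-c,\qquad\nu(G'(u))\le\tau_0,\qquad\text{for some }|u|\le q^{-75}. \tag{9}$$

We claim that $E$ has relative volume at most $q^{-2J'}$ in the $n$-dimensional section of $K$, provided that $\tau_0=q^{-C}$ with $C$ large enough.

*Case 1. At least $J'$ of the $n$ singular values of $G'(0)$ are at most $q^{-30}$.* Let $S$ be spanned by $J'$ corresponding left singular vectors, and let $\Pi_S$ be the orthogonal projection. For $|u|\le q^{-75}$,

$$|\Pi_S(G(u)-G(0))|\le q^{-105}+q^{-144}\le2q^{-105}.$$

Lemma 2.3 bounds the relative volume of $E$ by $(2q^{-105}/q^{-102})^{J'}\le q^{-2J'}$.

*Case 2. Fewer than $J'$ singular values are at most $q^{-30}$.* Let $p=\min(J',n)$, and let $S$ be spanned by left singular vectors for the $p$ smallest singular values. Put $H=S^\perp$ and $N=\ker(\Pi_HG'(0))$, so that $\dim N=p+k-1$. The map

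$$\Theta(u):=\big(\Pi_H(G(u)-G(0)),\ \Pi_Nu\big)$$

satisfies $\|\Theta'(0)^{-1}\|\le q^{30}$ and $\|\Theta''\|\le q^6$. It is therefore injective on $|u|\le q^{-37}$, and its image contains the ball of radius $q^{-67}/2$. There, the derivatives of its inverse up to order $k+1$ are bounded by $q^{O(1)}$. Also, $|\Theta(u)|\le q^{-70}$ when $|u|\le q^{-75}$.

For $w\in H$ and $\xi\in N$ of norm at most $q^{-70}$, write

$$G(\Theta^{-1}(w,\xi))=G(0)+w+\gamma_w(\xi),\qquad\gamma_w(\xi)\in S.$$

Differentiation gives

$$G'\cdot(\Theta^{-1})'=\begin{bmatrix}\mathrm{Id}&0\\ \partial_w\gamma_w&\gamma_w'\end{bmatrix}.$$

Solving this triangular system shows that $\nu(G')\ge q^{-O(1)}\min\{1,\nu(\gamma_w')\}$. For $C$ large, (9) therefore implies $\nu(\gamma_w'(\xi))\le q^{O(1)}\tau_0$.

When $c$ varies in a translate of $S$, the vector $w=-\Pi_H(c+G(0))$ is fixed, and $\gamma_w(\xi)=-\Pi_S(c+G(0))$. Rescale the domain and range of $\gamma_w$ by powers of $q$ and apply (8). Since $p\le J'$, the translate meets $E$ in measure at most $q^{O(1)}\tau_0^{1/(k+1)}$. Lemma 2.3 gives a bound of the same form for the relative volume. Taking $C$ large proves the claim.

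Now integrate over $t$ and sum over the cells. Except with probability $3/Q+2/q+q^{-J'}\le6/Q$, every triple in the theorem has the form $z=\pi(u)$ with $\nu(G'(u))>\tau_0$.

To solve $F_I'(z)v=y$, first satisfy the last two blocks by a vector of norm at most $L|y|$, using (A2). Then correct the first block by a vector in the range of $\pi'(u)$, which leaves the other blocks unchanged. This gives

$$|v|\le L|y|+2(1+q^3L)|y|/\tau_0\le q^5|y|/\tau_0.$$

Since $q\le2Q^3$, the theorem follows. □

The proof uses no second-order optimality condition. It covers minima and saddle points of weighted sums, as well as the transitions between them. At these transitions, the weights cannot serve as regular local coordinates, whereas the tangent-space charts of Ref. 2 remain available.

## 3. Global Homotopy Method

**3.1. Local Charts.** Increase $C_3$, if necessary, to an integer with $Q^{-C_3}\le\delta$, and set

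$$\tau:=Q^{-C_3},\qquad r:=\tau/(32Q^3),\qquad\rho:=\tau r/Q^8,\qquad\epsilon:=\rho^{C_2}. \tag{10}$$

We use the charts of Ref. 2, but allow an inexact center and an inexact Jacobian.

**Lemma 3.1.** Suppose that (5) holds on the ball of radius $2r$ about $z$, and that a matrix $W$ satisfies

$$\|W-F_I'(z)\|\le\tau/16,\qquad\nu(W)\ge\tau/2,\qquad|F_I(z)|\le\tau r/8. \tag{11}$$

For each $\xi\in\ker W$ with $|\xi|\le r$, there is a unique $w(\xi)\perp\ker W$ with $|w(\xi)|\le r$ such that

$$\varphi_z(\xi):=z+\xi+w(\xi)$$

is a zero of $F_I$. Every zero within distance $r$ of $z$ has this form. Starting from $w=0$, the corrector

$$w\leftarrow w-W^+F_I(z+\xi+w) \tag{12}$$

has error at most $4^{-b}$ after $b$ steps.

**Proof.** On the ball of radius $2r$, we have $\|F_I'-W\|\le\tau/16+2rQ^3=\tau/8$. The derivative of (12) on $(\ker W)^\perp$ is $W^+(W-F_I')$ and has norm at most $1/4$. The first iterate has norm at most $(2/\tau)(\tau r/8+\tau r/8)=r/2$. So (12) is a contraction from $\{|w|\le r\}$ into $\{|w|\le3r/4\}$. Since $W^+$ is injective, its fixed points correspond exactly to the zeros of $F_I$. To represent a given zero $z^*$, decompose $z^*-z$ orthogonally. □

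**3.2. Algorithm and Completeness.** The input is a finite $\epsilon$-cover $A$, whose points need only be given to within distance $\epsilon$.

Step 1. Choose a rational grid in $\Delta$, of size $\rho^{-O(1)}$, such that every point of $\Delta$ is within $\rho$ of a grid point.

Step 2. For every input point $a$, every $I\in\mathcal I(a)$, and every grid point $\alpha$, carry out Steps 3 and 4.

Step 3. Compute, to within $\rho$, the solution $\lambda$ of the linear least-squares problem $\min_\lambda|F_I(a,\lambda,\alpha)|$. Put $z=(a,\lambda,\alpha)$, and compute $W$ with $\|W-F_I'(z)\|\le\tau/16$.

Step 4. If (11) holds, return the chart $\varphi_z$, represented by $(I,z,W)$.

For finite-precision computation, it suffices that Step 4 accept only when (11) holds, and always accept when $\nu(W)\ge3\tau/4$ and $|F_I(z)|\le\tau r/16$.

**Theorem 3.1.** Assume (A1)–(A2). There is a constant $C=C(k)$ such that $\epsilon,r\ge Q^{-C}$ and the following holds with probability at least $1-\eta$, simultaneously for all finite $\epsilon$-covers $A$ of the perturbed problem.

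The algorithm evaluates $f,h$ and their first two derivatives once per input point, uses at most $|A|Q^C$ arithmetic operations, and returns at most $|A|Q^C$ charts of dimension $k-1$. Every point of $P(\omega)$ is exactly the $x$-component of $\varphi_z(\xi)$ for a returned chart and some $|\xi|\le r/Q$. Any chart value is obtained to accuracy $2^{-b}$ by $b$ corrector steps.

**Proof.** By (A2), each input point satisfies $|a|\le1/2$ and $\nu(h_I'(a))\ge1/L$ for $I\in\mathcal I(a)$. Hence, $|\lambda|\le Q^2/2$ in Step 3, and Lemma 3.1 applies to every returned chart. The counts follow from (10) and $|\mathcal I(a)|\le Q^J$.

The events in Theorems 2.1 and 2.2 hold together with probability at least $1-12/Q\ge1-\eta$. The second was constructed to include the event of Lemma 2.4.

Let $x^*$ be efficient, with active set $I$ and Kuhn–Tucker triple $z^*=(x^*,\lambda^*,\alpha^*)$. By Theorem 2.1, some input point satisfies $|a-x^*|\le2\rho$. By (7), $I\in\mathcal I(a)$. Choose a grid point with $|\alpha-\alpha^*|\le\rho$. Then

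$$|F_I(a,\lambda^*,\alpha)|\le3Q^3\rho.$$

The least-squares solution has no larger residual, so it is within $6LQ^3\rho$ of $\lambda^*$. Consequently, $|z-z^*|\le Q^4\rho\le r/Q$. By (5),

$$|F_I(z)|\le\tau r/Q,\qquad\|F_I'(z)-F_I'(z^*)\|\le\tau r/Q.$$

Since $\nu(F_I'(z^*))\ge\tau$, Step 4 accepts $z$. Lemma 3.1 represents $z^*$ in this chart. □

An $\epsilon$-cover of size $Q^{O(1)}$ always exists: choose one feasible point for each box of side $\epsilon$ which meets $f^\omega(R)$. The charts may also contain infeasible or dominated points. We remove these next.

**3.3. Characterization of Smoothed Polynomial Complexity.** A polynomial instance consists of polynomial maps $f,h$ with rational coefficients and an integer $L$, such that (A2) holds and (A1) holds on the complex unit ball. Its size is the sum of its encoding length, $n$, $m$, its maximal degree, and $L$. The size of a single polynomial is its encoding length plus its degree.

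A class $\mathcal C$ of instances is closed under perturbation if, together with $(f,h,L)$, it contains $(f^\omega,h,L+3kn)$ for every rational $\omega\in[0,1]^{n+1}$. As in Ref. 11, an algorithm reads the binary digits of a random $\omega$ on demand. Running times count bit operations, and the parameters $\sigma,\eta,d$ below are reciprocals of integers.

**Theorem 3.2.** Fix $k$, and let $\mathcal C$ be a class of polynomial instances which is closed under perturbation. The following statements are equivalent.

(i) A randomized algorithm, given an instance in $\mathcal C$ and $d,\eta$, computes with probability at least $1-\eta$ the points of a finite $d$-cover of that instance to within distance $d$. Its time is polynomial in the size, $1/d$, and $1/\eta$.

(ii) A randomized algorithm, given an instance in $\mathcal C$, the numbers $\sigma,\eta$, a rational polynomial $U$, and a positive integer $b$, computes a rational point $\hat x$ with

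$$\operatorname{dist}(\hat x,P(\omega))\le2^{-b},\qquad U(\hat x)\le\inf_{P(\omega)}U+2^{-b}. \tag{13}$$

It succeeds with probability at least $1-\eta$ over $\omega$ and its own random choices. Its time is polynomial in the sizes of the instance and of $U$, in $b$, and in $1/\sigma$ and $1/\eta$.

For example, $U(x)=|x-a|^2$ yields the distance from a given point to the Pareto set, and a constant $U$ yields an efficient point to any accuracy.

**Proof.** (i) $\Rightarrow$ (ii). Use $\eta/2$ in (3). Truncate $\omega$ so that $p_\omega$ changes by at most $\epsilon/4$ on $\mathbb B$. Apply (i) to the truncated problem with accuracy $\epsilon/2$ and failure probability $\eta/2$. The result is an $\epsilon$-cover for $f^\omega$. Run Steps 1–4 with rational $z$ and $W$. We argue on the event that the cover is correct and the conclusions of Theorems 2.1 and 3.1 hold. Outside this event, a time limit enforces the stated running time.

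*Polynomial approximation of the charts.* For each chart, compute a rational orthogonal basis $v_1,\dots,v_{k-1}$ of $\ker W$ with norms in $[1/2,1]$. Let $x_z(\zeta)$ be the $x$-component of

$$\varphi_z\Big(\frac r{4k}\sum_i\zeta_iv_i\Big).$$

By Theorem 3.1, the images of $[-1,1]^{k-1}$ under these maps cover $P(\omega)$.

The contraction argument of Lemma 3.1 is also valid over $\mathbb C$. Hence, $x_z$ is holomorphic and bounded by $1$ for $|\zeta_i|<4$. By Cauchy's estimates, its Taylor polynomial of degree $D$ has error $O(2^{-D})$ on the real cube.

Values of $x_z$ are computable in time polynomial in the required number of digits, since the contraction (12) damps rounding errors. A divided difference of order at most $D$ with small step $s$ approximates the corresponding Taylor coefficient within $2^{O(D)}s$. It amplifies evaluation errors by at most $(2/s)^D$. Polynomially many digits therefore suffice, and there are at most $(D+1)^{k-1}$ coefficient vectors. So we can compute rational polynomial maps $\psi_z$ with $|\psi_z-x_z|\le e$ on the cube, in time polynomial in the size, $Q$, and $\log(1/e)$.

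*Removal of infeasible and dominated points.* Compute from the coefficients of $U$ a Lipschitz constant $\Lambda\ge1$ on $\mathbb B$. Put

$$\rho_b:=\min\{1/Q,\ 2^{-b}/(8\Lambda)\},\qquad\epsilon_b:=\rho_b^{C_2},\qquad e:=\epsilon_b/Q^4.$$

Let $\tilde f=f^{\tilde\omega}$ be a rational truncation with $|p_\omega-p_{\tilde\omega}|\le e$ on $\mathbb B$. Define

$$\tilde R:=\{\psi_z(\zeta)\mid z\text{ is returned},\ \zeta\in[-1,1]^{k-1},\ \operatorname{viol}(\psi_z(\zeta))\le Le\},$$

$$\tilde P:=\{s\in\tilde R\mid\text{no }s'\in\tilde R\text{ satisfies }\tilde f(s')<\tilde f(s)-(\epsilon_b/2)\mathbf 1\}.$$

Every efficient point is within $e$ of $\tilde R$. By (2), every point of $\tilde R$ is within $Q^2e$ of $R$. Whenever $s\in\tilde R$, $x\in R$, and $|s-x|\le Q^2e$, we have

$$|\tilde f_i(s)-f_i^\omega(x)|\le Q^3e+e\le\epsilon_b/4. \tag{14}$$

Let $x$ be efficient and let $s\in\tilde R$ be within $e$ of it. Then $s\in\tilde P$. Otherwise, (14) would give a feasible point strictly dominating $x$.

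Conversely, let $s\in\tilde P$ and let $x\in R$ be within $Q^2e$ of it. Then $x$ is $\epsilon_b$-efficient. Otherwise, some efficient point would improve every objective by more than $\epsilon_b$, and by (14) its neighbor in $\tilde R$ would exclude $s$ from $\tilde P$. Theorem 2.1 now gives $\operatorname{dist}(x,P(\omega))\le\rho_b$. Hence, the Hausdorff distance between $\tilde P$ and $P(\omega)$ is at most $2\rho_b$.

*Optimization.* The statement that $\tilde P$ contains a point of a given rational box with $U\le v$ is a disjunction of polynomially many sentences in the $2(k-1)$ real variables $\zeta,\zeta'$. The number, degrees, and coefficient lengths of the polynomials involved are polynomially bounded. Such sentences, with a fixed number of variables, are decidable in polynomial time (Ref. 17).

Bisect first on $v$, to accuracy $2^{-b}/4$, and then on the coordinates. This gives a rational $\hat x$ within $\rho_b$ of a point $s\in\tilde P$ with $U(s)\le\inf_{\tilde P}U+2^{-b}/4$. Thus, $\operatorname{dist}(\hat x,P(\omega))\le3\rho_b$, and $U(\hat x)$ exceeds $\inf_{P(\omega)}U$ by at most $3\Lambda\rho_b+2^{-b}/4$. This proves (13).

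(ii) $\Rightarrow$ (i). Take $\sigma=d/(8n)$, so that $|p_\omega|\le d/4$ on $\mathbb B$, and generate the digits of $\omega$ by coin flips. Choose a rational $(d/8)$-net $Y'$ of $[-L,L]^k$ of polynomial size. For each $y\in Y'$, apply (ii) with $U=|f-y|^2$, failure probability $\eta/|Y'|$, and a sufficiently large $b=O(\log(2L/d))$. All calls succeed with probability at least $1-\eta$.

Given $x\in R$, choose $x'\in P(\omega)$ with $f^\omega(x')\le f^\omega(x)$. Then $f(x')\le f(x)+(d/2)\mathbf 1$. Choose $y\in Y'$ within $d/8$ of $f(x')$. By (13), the output for $y$ lies within $d$ of a feasible point $a_y$ with $|f(a_y)-y|\le d/4$. Therefore, $f(a_y)\le f(x)+d\mathbf 1$, and the outputs approximate a $d$-cover. □

**Remark 3.1.** In the first part of the proof, neither the cover nor the event of success depends on $U$ or $b$. A single global computation therefore serves all later preferences and all accuracies, including those chosen after $\omega$ is known.

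## 4. Examples

**Example 4.1. Sparse Nonconvex Problems.** Join two variables by an edge if they occur in a common constraint or in a common monomial of an objective. Consider the polynomial instances for which this graph has treewidth at most a fixed number $w$. Subject to (A1)–(A2), they include separable problems and discrete-time control problems with a bounded number of variables per stage. The class is closed under perturbation, because $p_\omega$ adds no edges.

Statement (i) follows by standard discretization; compare Ref. 18. Let $N$ be the size and $s$ a small mesh width. Consider the points $x\in s\mathbb Z^n\cap\mathbb B$ with $\operatorname{viol}(x)\le L\sqrt n\,s$. Every feasible point rounds to such a point. By (2), each such point is within $N^{O(1)}s$ of $R$.

Round each monomial term of each objective to a multiple of $s$. By Cauchy's estimate, each term is bounded by $L$ on $\mathbb B$. Run a dynamic program over a tree decomposition, recording the variables in the current bag, the $k$ rounded partial sums, and the partial sum of squares of the variables. In time $(N/s)^{O(w+k)}$, it finds one grid point for every attainable rounded objective vector. These points lie within $N^{O(1)}s$ of an $N^{O(1)}s$-cover.

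By Theorem 3.2, one can therefore optimize any polynomial over the global Pareto set of these problems, to $b$ digits, in smoothed polynomial time.

**Example 4.2. Convex Problems.** Consider polynomial instances with convex objectives, convex inequality constraints, and affine equality constraints. Since $t\ge0$, this class is closed under perturbation. For each $y$ in a grid of mesh $s$, minimize the convex function

$$\max\{\operatorname{viol}(x),\ f_1(x)-y_1,\dots,f_k(x)-y_k\}$$

over $\mathbb B$ to accuracy $s$ by the ellipsoid method. Keep the points with value at most $s$. Together with (2), this proves (i). Hence, (ii) holds, although neither $P(\omega)$ nor $U$ need be convex.

**Example 4.3. Role of the Perturbation.** Without noise, the task (13) is NP-hard already for treewidth zero. Take the equality constraints $x_l^2=1/(16n^2)$, the objectives $f=(a^Tx,-a^Tx)$ with rational $|a|\le1$, and $U=(a^Tx)^2$. The assumptions hold with $L$ polynomial in $n$, and every feasible point is efficient. Solving (13) for $\omega=0$ with polynomially many digits decides the partition problem for the entries of $a$.

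The quadratic term in (1) cannot simply be dropped from Theorem 3.1. Let

$$R=\{0,\pm\tfrac14\}\times[-\tfrac14,\tfrac14],\qquad f(x)=(x_1x_2+x_2,\ x_1x_2-x_2),$$

and take $t=0$ and $\sigma\le1/4$. The part common to both perturbed objectives is $x_1(x_2+c_1)+c_2x_2$. Moving away from $(0,-c_1)$ changes it by at most $|x_2+c_1|/2$. So one objective increases unless $x_2=-c_1$, in which case both are unchanged. The point $(0,-c_1)$ is therefore efficient for every $c$.

However, every point with $x_1=0$ is matched or improved by one with $x_1=\pm1/4$. There are thus covers of every accuracy which stay at distance at least $1/4$ from this efficient point. If $R$ lies on a sphere about the origin, as it does for orthogonality constraints, then $t\,x^Tx$ is constant on $R$ and the perturbation is in effect purely linear.

## References

1. PAPADIMITRIOU, C. H., and YANNAKAKIS, M., *On the Approximability of Trade-Offs and Optimal Access of Web Sources*, Proceedings of the 41st IEEE Symposium on Foundations of Computer Science, pp. 86–92, 2000.
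2. HILLERMEIER, C., *Generalized Homotopy Approach to Multiobjective Optimization*, Journal of Optimization Theory and Applications, Vol. 110, pp. 557–583, 2001.
3. SCHÜTZE, O., COELLO COELLO, C. A., MOSTAGHIM, S., TALBI, E. G., and DELLNITZ, M., *Hybridizing Evolutionary Strategies with Continuation Methods for Solving Multi-Objective Problems*, Engineering Optimization, Vol. 40, pp. 383–402, 2008.
4. BERGOU, E., DIOUANE, Y., and KUNGURTSEV, V., *Complexity Iteration Analysis for Strongly Convex Multi-Objective Optimization Using a Newton Path-Following Procedure*, arXiv:2004.02979, 2020.
5. MARTIN, B., GOLDSZTEJN, A., GRANVILLIERS, L., and JERMANN, C., *On Continuation Methods for Non-Linear Bi-Objective Optimization: Towards a Certified Interval-Based Approach*, Journal of Global Optimization, Vol. 64, pp. 3–16, 2016.
6. LOVISON, A., *Singular Continuation: Generating Piecewise Linear Approximations to Pareto Sets via Global Analysis*, SIAM Journal on Optimization, Vol. 21, pp. 463–490, 2011.
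7. SPINGARN, J. E., and ROCKAFELLAR, R. T., *The Generic Nature of Optimality Conditions in Nonlinear Programming*, Mathematics of Operations Research, Vol. 4, pp. 425–430, 1979.
8. LOVISON, A., and PECCI, F., *Hierarchical Stratification of Pareto Sets*, arXiv:1407.1755, 2014.
9. HAMADA, N., HAYANO, K., ICHIKI, S., KABATA, Y., and TERAMOTO, H., *Topology of Pareto Sets of Strongly Convex Problems*, arXiv:1904.03615, 2019.
10. SPIELMAN, D. A., and TENG, S. H., *Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time*, Journal of the ACM, Vol. 51, pp. 385–463, 2004.
11. BEIER, R., and VÖCKING, B., *Typical Properties of Winners and Losers in Discrete Optimization*, SIAM Journal on Computing, Vol. 35, pp. 855–881, 2006.
12. ACKERMANN, H., NEWMAN, A., RÖGLIN, H., and VÖCKING, B., *Decision-Making Based on Approximate and Smoothed Pareto Curves*, Theoretical Computer Science, Vol. 378, pp. 253–270, 2007.
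13. RÖGLIN, H., and TENG, S. H., *Smoothed Analysis of Multiobjective Optimization*, Proceedings of the 50th IEEE Symposium on Foundations of Computer Science, pp. 681–690, 2009.
14. MOITRA, A., and O'DONNELL, R., *Pareto Optimal Solutions for Smoothed Analysts*, arXiv:1011.2249, 2010.
15. BRUNSCH, T., and RÖGLIN, H., *Improved Smoothed Analysis of Multiobjective Optimization*, arXiv:1111.1546, 2011.
16. YOMDIN, Y., *The Geometry of Critical and Near-Critical Values of Differentiable Mappings*, Mathematische Annalen, Vol. 264, pp. 495–515, 1983.
17. RENEGAR, J., *On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Parts I–III*, Journal of Symbolic Computation, Vol. 13, pp. 255–352, 1992.
18. BIENSTOCK, D., and MUÑOZ, G., *LP Formulations for Polynomial Optimization Problems*, SIAM Journal on Optimization, Vol. 28, pp. 1121–1150, 2018.
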